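# Connected k-Center of Moving Clients without Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether $k$ servers that form a connected network for moving clients in $\mathbb R^d$ must remember the past in order to move continuously and stay near-optimal. In every fixed dimension they need not. We give a rule that computes the server positions from the current client positions alone. It approximates the connected $k$-center cost within a factor polynomial in $d$, independent of $k$ and of the number of clients. The guarantee holds even if the servers are tethered in a fixed chain. For fixed $d$ and unit-speed clients, the rule takes polynomial time and the servers move with speed $O(k\log 2k)$. Polynomial dependence on $d$ is unavoidable. With at least $2(k+d)$ clients, the best ratio of a continuous memoryless rule is exactly $(k+1)/2$ for $k<d$, and at least $d/10$ for $k\ge d$. The construction also selects, continuously in $n$ labeled points, a traveling salesman tour whose approximation ratio is polynomial in $d$ and independent of $n$.**

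## I. Introduction

Robots that relay messages for moving clients must stay close to the clients and close to each other. Feldman, Gil, Knepper, Julian and Rus [9] control such a team by minimizing the *connected $k$-center* cost over a coreset of the clients. In their hardware experiment the servers also form a chain, tethered to a power source. Their simulations show that recomputing the coreset from scratch serves speed-limited robots poorly, because consecutive solutions are unrelated. Their remedy is to carry a data structure from one moment to the next.

This paper asks whether anything has to be carried at all. We assume that 1) the clients move arbitrarily, 2) the controller sees their current positions and nothing else, and 3) each server must move continuously. Such a controller has no state to initialize or lose, and it returns the servers to the same places whenever the clients return to theirs.

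The difficulty is that near-optimal networks have to be chosen coherently for all client configurations at once. Joining the occupied cells of a quadtree to their parents is coherent, but it pays for a straight row of clients once at every scale. Visiting the clients in a fixed spatial order also loses an unbounded factor. We therefore let both the scales and the order depend on the clients.

### A. Previous Work

The connected $k$-center problem was introduced by Gil, Feldman and Rus [10], who also bound the time for which a given placement remains valid. The guarantees in [9] concern the coreset, and do not cover the motion of the servers.

For the ordinary $k$-center problem, bounded-speed approximations are known for one center [2] and for two centers in the plane [7]. No bounded speed gives a bounded ratio for $k\ge3$ [6]. Continuous solutions that may use the history are studied for $k$-centers in [13] and for spanning trees in [17]. Meulemans, Verbeek and Wulms [18] call memoryless algorithms *stateless*. They show by a degree argument that no continuous stateless algorithm has a bounded ratio for three shape descriptors.

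The classical memoryless method for tours follows a fixed order of the plane [20]. Every such order has an unbounded ratio [11], [15]. We know of no earlier continuous memoryless rule with constant ratio, either for connected $k$-center or for tours.

Our analysis uses the analyst's traveling salesman theorem of Jones [14] and Okikiolu [19], in the dimension-free form of Schul [21] and Badger and McCurdy [1]. Approximating a set by generations of Lipschitz graphs is the idea of the corona decomposition of David and Semmes [5]. We also borrow McShane's extension formula [16] and Chan's shifted grids [4]. What is new is that the decomposition, and a single traversal of it, vary continuously with the input at no loss that grows with the number of scales.

### B. Our Contributions

*1) **A Memoryless Controller**:* We construct a Lipschitz map from finite client sets to chains of $k$ servers whose ratio is polynomial in $d$ (Theorem 4.9). A variant gives continuous approximate tours (Corollary 4.10).

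*2) **The Price of Forgetting**:* With at least $2(k+d)$ clients, every continuous memoryless rule has ratio $\Omega(\min\{k,d\})$, even if it may use the clients' identities (Theorem 5.1). With memory, an absolute constant is achievable as long as the clients never all coincide (Proposition 5.3).

### C. Paper Roadmap

Section II fixes the model. Section III describes the controller, and Section IV proves its guarantees. Section V treats the dependence on the dimension.

## II. Problem Statement

Let $P\subset\mathbb R^d$ be a finite nonempty set of clients and $C=(c_1,\dots,c_k)$ a tuple of servers. Servers are points and may coincide. Let $r(P,C)=\max_{p\in P}\min_l|p-c_l|$, and let $b(C)$ be the longest edge of a Euclidean minimum spanning tree of $C$. As in [9],
$$rb(P,C)=\max\{r(P,C),b(C)\},\qquad \mathrm{OPT}_k(P)=\min_C rb(P,C).$$
For servers tethered in a chain, the cost is
$$ch(P,C)=\max\{r(P,C),\ \max_l|c_l-c_{l+1}|\}\ \ge\ rb(P,C).$$

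A *memoryless rule* is a map $F$ from client sets to $(\mathbb R^d)^k$. It has *ratio* $\alpha$ if $rb(P,F(P))\le\alpha\,\mathrm{OPT}_k(P)$ for all $P$. It has *speed* $\nu$ if $|F_l(P)-F_l(P')|\le\nu\,d_H(P,P')$ for all $l,P,P'$, where $d_H$ is the Hausdorff distance. In that case unit-speed clients make the servers move with speed at most $\nu$.

A *polynomial constant* is a number at most $(2d)^c$, with $c$ absolute. We write $a\lesssim b$ if $a$ is at most a polynomial constant times $b$. The $i$th coordinate of $x$ is $x^{(i)}$. We put $t_+=\max\{t,0\}$, $\varphi(t)=\min\{1,t_+\}$, and
$$D=d+1,\qquad K=2\sqrt d,\qquad \mu=10^{-3}D^{-2},\qquad M=23d^2/\mu .$$

## III. Algorithms

The controller builds a short closed curve that passes near every client, and spaces the servers along it. The curve is assembled from generations of cubes. Each cube carries $d$ Lipschitz graphs, and the next generation appears at the scale where these graphs stop following the clients. If $P$ is a single point, all servers are placed there. Otherwise we run Algorithm 1.

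**Algorithm 1:** PLACE$(P,k)$

```
Input:  A finite set P with at least two points, and an integer k ≥ 1
Output: A chain of k servers that satisfies Theorem 4.9
1 Compute the resolution ρ
2 Compute the scales σ_0, σ_1, ... at every client
3 Find the active nodes and their strands
4 Compute the share λ and extension f of each node at each slot
5 Build the loop of each active node, last generation first
6 Join the loops of generation 0 into Λ : [0,T] → R^d
7 return c_l = Λ((l−1)T/k) for l = 1,...,k
```

**Resolution (Line 1).** Let $r_1$ be $1/k$ times the sum of the $k$ longest edges of a minimum spanning tree of $P$, counting missing edges as $0$. Let $r_2$ be the least $r$ for which some measure of total mass $k$ gives mass at least $1$ to each cube $p+[-r,r]^d$, $p\in P$. Put
$$\varepsilon=\max\{r_1,2\sqrt d\,r_2\},\qquad \rho=\kappa\varepsilon,\qquad L=k\rho .$$
Here $\kappa\ge160dD$ is a sufficiently large polynomial constant, fixed in the proof of Proposition 4.7.

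**Scales (Line 2).** For an axis $i$, define
$$h_i(x,R)=\max_{q\in P}\Big(\min\big\{|x-q|-K|x^{(i)}-q^{(i)}|,\ R-|x-q|\big\}\Big)_+,$$
and let $h=\min_i h_i$. Then $0\le h_i\le R/2$. The number $h_i$ measures how far the clients near $x$ stray from a cone around axis $i$. Indeed,
$$|x-q|\le K|x^{(i)}-q^{(i)}|+h_i(x,R)\quad\text{for }q\in P,\ |x-q|\le R/2. \tag{1}$$
Set
$$\sigma_0(x)=\rho+\operatorname{diam}P,\qquad \sigma_{g+1}(x)=\rho+\mu\,h(x,\sigma_g(x)). \tag{2}$$

**Nodes (Line 3).** For each $s\in2^{\mathbb Z}$, take the $D$ grids of closed cubes of side $s$ shifted by $(as/D)(1,\dots,1)$, for $a=0,\dots,d$. Let $\operatorname{dep}(x,Q)$ be the distance from $x$ to the complement of $Q$. Every point has depth at least $s/(2D)$ in one of these cubes, since each coordinate rules out at most one shift.

A *node* $v$ is a generation $g\ge0$ together with such a cube $Q_v$, of side $s_v$ and center $x_v$. With $\zeta=\sigma_g(p)/(4ds_v)$, the *membership* of a client $p$ is
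$$m_v(p)=\varphi\Big(\min\Big\{\frac{4D\operatorname{dep}(p,Q_v)}{s_v}-1,\ \zeta-1,\ 5-\zeta,\ \frac{\mu\sigma_{g-1}(p)}{\rho}-1\Big\}\Big).$$
The last term is omitted for $g=0$. Let $a_v=\max_p m_v(p)$. The node is *active* if $a_v>0$, and a client $p_v$ attaining the maximum is its *witness*. Witnesses are used only in the analysis.

**Strands (Line 3).** A *slot* is a pair $(v,i)$ of a node and an axis. For $t$ in the projection of $Q_v$ to axis $i$, form the point whose $i$th coordinate is $t$ and whose $j$th coordinate, for $j\ne i$, is
$$\min_{q\in P}\big(q^{(j)}+K|t-q^{(i)}|+2\operatorname{dist}(q,Q_v)\big). \tag{3}$$
Let $\gamma_{v,i}(t)$ be the nearest point of $Q_v$ to it. This *strand* is $2d$-Lipschitz in $t$, and changes by $\lesssim d_H(P,P')$ when $P$ is replaced by $P'$.

**Attachment (Line 4).** Let $w$ be active of generation $g+1$, and let $v$ be active of generation $g$ with $x_w\in Q_v$. The *attachment point* of $w$ at the slot $(v,i)$ is $z=\gamma_{v,i}(x_w^{(i)})$. Its *strength* is
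$$\omega=\varphi\Big(\min\Big\{2a_v-1,\ \frac{8D\operatorname{dep}(x_w,Q_v)}{s_v}-1,\ 2-\frac{|z-x_w|}{Ms_w}\Big\}\Big).$$
All other slots have strength $0$ for $w$. The *share* and *extension* of $w$ at a slot are
$$\lambda=\frac{(2\omega-1)_+}{\sum_{\text{slots}}(2\omega'-1)_+},\qquad f=\varphi(2a_w)\,\varphi(2\omega).$$
Proposition 4.3 shows that the denominator is at least $1$.

**Loops (Lines 5–6).** Fix once and for all an order on the nodes and an order on the slots. Each active node $v$ receives a closed curve $\Lambda_v:[0,T_v]\to\mathbb R^d$. We call its parameter *duration*, to distinguish it from physical time.

The *bare loop* of $v$ does the following for $i=1,\dots,d$. It goes straight from $x_v$ to the start of strand $i$, follows the strand, and returns straight to $x_v$. Each of these $3d$ parts has duration $s_v$.

Suppose that the loops of the next generation are built. Cut each such loop $\Lambda_w$ into consecutive pieces of durations $\lambda T_w$, one for each slot, in the fixed order. The *detour* of $w$ at a slot goes straight from $z$ to the start of its piece, follows the piece, and returns straight to $z$. Each of the two straight *connectors* has duration $s_w$. Shrink the detour by the factor $f$, both in space about $z$ and in duration, and insert it into strand $i$ at the parameter $x_w^{(i)}$. Ties follow the fixed order. This defines $\Lambda_v$, and
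$$T_v=3ds_v+\sum_{w,i}f\,(2s_w+\lambda T_w). \tag{4}$$

Finally, let $o$ be the center of the bounding box of $P$. The curve $\Lambda$ is the concatenation, in the fixed order, of the detours of the active nodes of generation $0$, taken with $z=o$ and $\omega=\lambda=1$.

The cutting is what makes continuity affordable. A loop that hesitates between several slots is divided among them and is never duplicated. The extra cost is therefore governed by its diameter, however long it is.

## IV. Analysis

We first check that the construction is well defined. We then bound the total side of the active nodes, which is the main step, and finally we bound the speed.

*Proposition 4.1:* The function $\varepsilon(P)$ is $2\sqrt d$-Lipschitz for $d_H$, and $\varepsilon\lesssim\mathrm{OPT}_k(P)$. There is a connected polygonal set $\Gamma$ of length at most $3k\varepsilon$ that passes within $\varepsilon$ of every client. In particular, the length of $\Gamma$ and $\operatorname{diam}P$ are at most $L$.

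*Proof:* The radius $r_2$ is $1$-Lipschitz and at most $\mathrm{OPT}_k$. Let $\Delta=d_H(P,P')$. Joining the points of $P'$ at distance at most $t+2\Delta$ leaves no more components than joining those of $P$ at distance at most $t$. Hence the $j$th longest tree edge, and with it $r_1$, is $2$-Lipschitz.

Group the clients by their nearest optimal server. Each group has a spanning tree with edges of length at most $2\mathrm{OPT}_k$. By following a tour of the servers' tree, the groups can be joined with fewer than $k$ edges of total length at most $4k\,\mathrm{OPT}_k$. A minimum spanning tree minimizes the sum of the $k$ longest edges, so $r_1\le6\,\mathrm{OPT}_k$.

Take a maximal set $Y\subseteq P$ with pairwise distances greater than $\varepsilon$. Its cubes of radius $r_2$ are disjoint, so $|Y|\le k$. Move each client to its nearest point of $Y$. The image of the minimum spanning tree contains a spanning tree $\Gamma$ of $Y$, of length at most $kr_1+2k\varepsilon$. ■

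*Lemma 4.2:* The scales and nodes have the following properties.

(i) Each $\sigma_g$ is $1$-Lipschitz in $x$, and changes by $\lesssim d_H(P,P')$ when $P$ is replaced by $P'$.

(ii) If $\sigma_g(x)>\rho/\mu$, then $\sigma_{g+1}(x)\le2\mu\sigma_g(x)$, and either $g=0$ or $\sigma_{g-1}(x)\ge2\rho/\mu$. Thus, at a witness of generation $g$, each of the first $g$ steps of (2) shrinks the scale by a factor $2\mu$ or better. Only $O(\log2k)$ generations have active nodes.

(iii) If $v$ is active of generation $g$, then $4ds_v<\sigma_g(p_v)<20ds_v$, and $3ds_v\le\sigma_g\le21ds_v$ on $Q_v$. Each point is interior to at most $3D$ active cubes of one generation. Also $\rho/(20d)<s_v\le L$.

(iv) Let $p\in P$. If $g=0$ or $\sigma_{g-1}(p)\ge2\rho/\mu$, then some node $v$ of generation $g$ has $m_v(p)=1$. For this node, $\operatorname{dep}(p,Q_v)\ge s_v/(2D)$ and $8ds_v\le\sigma_g(p)\le16ds_v$.

*Proof:* The function $h$ is $(K+1)$-Lipschitz in $x$ and in $P$, and $1$-Lipschitz in $R$. Since $\mu(K+2)\le1$ and $\mu\le1/2$, (i) follows by induction. Part (ii) follows from $\sigma_{g+1}\le\rho+\mu\sigma_g/2$ and $\sigma_0\le2k\rho$. Part (iii) follows from $1<\zeta<5$, (i) and (ii); the bounds on $Q_v$ leave at most three possible sides. For (iv), choose the side so that $2\le\zeta\le4$, and then choose the shift. ■

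*Proposition 4.3 (Attachment):* Let $w$ be active of generation $g+1$.

(i) At most $3dD$ slots have $\omega>0$ for $w$. Each of them satisfies $s_w\le14\mu s_v$, $Q_w\subset Q_v$ and $|z-x_w|\le2Ms_w$.

(ii) There is a slot $(v,i)$ with $\omega=1$, $m_v(p_w)=1$ and $h_i(p_w,\sigma_g(p_w))=h(p_w,\sigma_g(p_w))$.

We fix one slot as in (ii) and call it the *home* of $w$. We write $h_w=h(p_w,\sigma_g(p_w))$. By (2), $h_w\le20ds_w/\mu$.

*Proof:* (i) The count follows from Lemma 4.2(iii). If $x_w\in Q_v$, then
$$4ds_w<\sigma_{g+1}(p_w)\le2\mu\sigma_g(p_w)\le2\mu(21ds_v+ds_w).$$
So $s_w\le14\mu s_v$ and $\operatorname{diam}Q_w\le s_v/(8D)$. The remaining claims follow from $\omega>0$.

(ii) Write $p=p_w$ and $R=\sigma_g(p)>\rho/\mu$. By Lemma 4.2(ii) and (iv), there is a node $v$ of generation $g$ with $m_v(p)=1$. Then $4ds_w<2\mu R\le32\mu ds_v$, so $\operatorname{diam}Q_w\le s_v/(8D)$ and $\operatorname{dep}(x_w,Q_v)\ge s_v/(4D)$. Let $i$ attain $h(p,R)$.

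Consider (3) at $t=p^{(i)}$. The choice $q=p$ gives $p^{(j)}$. By (1), every $q$ with $|p-q|\le R/2$ gives at least $p^{(j)}-h_w$. Every other $q$ has $|p-q|>2\operatorname{diam}Q_v$, so $2\operatorname{dist}(q,Q_v)\ge|p-q|$ and it gives at least $p^{(j)}$. Hence $|\gamma_{v,i}(p^{(i)})-p|\le\sqrt d\,h_w$. It follows that $|z-x_w|\le2ds_w+\sqrt d\,h_w\le Ms_w$, and so $\omega=1$. ■

For a set $E$ and a closed ball $B$ of radius $r$, let $\beta_E(B)$ be the least $\beta$ such that $E\cap B$ lies within $\beta r$ of a line. We use the following known result.

*Theorem 4.4 ([21]; [1, Theorem 1.3(ii) and Remark 1.4]):* Let $\Gamma$ be a rectifiable curve in a Hilbert space. Let $X_j\subseteq X_{j+1}$, for $j\in\mathbb Z$, be maximal $2^{-j}$-separated subsets of $\Gamma$. Then, for an absolute constant $c_0$,
$$\sum_j\sum_{y\in X_j}\beta_\Gamma\big(B(y,8\cdot2^{-j})\big)^2\,2^{-j}\le c_0\,\mathcal H^1(\Gamma).$$

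Let $A\ge1$ be a power of two. A finite indexed family of balls centered at clients is *$(A,N)$-sparse* if, for every $s\in2^{\mathbb Z}$, each ball of radius $s/A$ contains the centers of at most $N$ members with radius in $[s,2s)$.

*Corollary 4.5:* If all radii $r_B$ of an $(A,N)$-sparse family are at least $4A\varepsilon$, then $\sum_B\beta_P(B)^2r_B=O(NA^6L)$.

*Proof:* Apply Theorem 4.4 to the set $\Gamma$ of Proposition 4.1. Regard each pair $(y,j)$ with $y\in X_j$ as a vertex of scale $2^{-j}$, and give it a parent in $X_{j-1}$ within distance $2^{1-j}$. Call the vertex *straight* if its $\beta_\Gamma$ is less than $1/32$. A straight vertex and its siblings lie within $2^{-j}/4$ of a line and within $4\cdot2^{-j}$ of $y$. They are $2^{-j}$-separated, so there are at most $17$ of them.

Let $B$ be a member with center $x$ and radius in $[s,2s)$. Put $2^{-j}=s/(2A)\ge\varepsilon$, and start at a vertex of $X_j$ within $s/A$ of $x$. At most $N$ members start at any one vertex. Move to the parent as long as the current vertex is straight and has scale less than $s$. This takes at most $\log_2(2A)$ steps, so $O(NA^5)$ members stop at any given vertex $y$. Write $\beta_y$ and $\ell_y$ for the $\beta_\Gamma$ and the scale of $y$.

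If $y$ is not straight, then $\beta_P(B)^2r_B\le2s=O(A\beta_y^2\ell_y)$. Otherwise $\ell_y=s$ and $|x-y|\le3s$. Then $\beta_P(B)r_B\le8s\beta_y+\varepsilon$, and so
$$\beta_P(B)^2r_B\le128\beta_y^2\ell_y+2\varepsilon^2/s .$$
Theorem 4.4 bounds the sum of the terms containing $\beta_y$. There are at most $N|X_j|\le N(1+4AL/s)$ members for each $s\ge\varepsilon$, so the terms $2\varepsilon^2/s$ sum to $O(NAL)$. ■

*Lemma 4.6:* A ball of radius $s/(4D)$ contains the witnesses of at most $D$ active nodes of side $s$. There are $\lesssim L/s$ active nodes of side $s$, and $\lesssim k$ active nodes in all.

*Proof:* Witnesses from the same generation and grid have depth greater than $s/(4D)$ in different cubes, so they do not lie in one such ball. If $p,p'$ were witnesses in the ball from generations $g<g'$, we would have
$$4ds<\sigma_{g'}(p')\le2\mu\sigma_g(p')\le42\mu ds,$$
which is false. This proves the first claim. Since $\varepsilon\le s/(8D)$ and $s\le L$, Proposition 4.1 shows that $\lesssim L/s$ such balls cover $P$. Summing over $s>\rho/(20d)$ gives the last claim. ■

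Summing the bound of Lemma 4.6 over all scales would bound the total side only by $L\log 2k$, up to a polynomial constant. The next proposition removes the logarithm.

*Proposition 4.7 (Total Side):* The sum $S$ of the sides of all active nodes satisfies $S\lesssim L$.

*Proof:* No implied constant in this proof depends on $\kappa$ or on the parameter $\delta$ introduced in Step 4. We apply Corollary 4.5 twice, each time with a polynomial constant $A$ and with radii at least $\rho$. We fix $\kappa$ to be at least $4A$ for both applications.

*Step 1: Easy nodes.* Let $B_v=B(p_v,Ms_v)$ and $\beta_v=\beta_P(B_v)$. By Lemma 4.6, these balls are $(A,D)$-sparse for $A\ge4DM$. Therefore
$$\sum_v\beta_v^2s_v\lesssim L. \tag{5}$$
So the nodes with $\beta_v\ge1/(8DM)$ have total side $\lesssim L$. By Lemma 4.6, the same holds for the nodes of generation $0$, and for the nodes whose own scale function is at most $2\rho$ at their witness. Call the remaining active nodes *ordinary*.

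Fix a slot $(v,i)$ of generation $g$. Let $G$ be the set of ordinary nodes with this home, and suppose that it is nonempty. For $w\in G$, we have $\sigma_{g+1}(p_w)>2\rho$, so (2) gives
$$h_w\ge\sigma_{g+1}(p_w)/(2\mu)\ge\max\{s_w,\rho\}. \tag{6}$$
For $w,w'\in G$, both witnesses lie in $Q_v$, so (1) gives
$$|p_w-p_{w'}|\le K|p_w^{(i)}-p_{w'}^{(i)}|+\min\{h_w,h_{w'}\}. \tag{7}$$

Let $u$ be a unit vector along a line that attains $\beta_v$, and choose $j$ with $|u^{(j)}|\ge1/\sqrt d$. Since $h_j(p_w,\sigma_g(p_w))\ge h_w>0$, there is a client $q_w$ such that $t_w=|p_w-q_w|$ satisfies
$$h_w\le t_w<16ds_v,\qquad |p_w^{(j)}-q_w^{(j)}|<t_w/K .$$
In particular $p_w,q_w\in B_v$. The unit vector along $p_w-q_w$ is at distance at least $1/(2\sqrt d)$ from both $u$ and $-u$. Hence
$$t_w-|\langle p_w-q_w,u\rangle|\ge t_w/(8d). \tag{8}$$

*Step 2: Disjoint pairs.* Let $J_w\subset I_w$ be the closed intervals centered at $p_w^{(i)}$ of lengths $s_w$ and $4t_w$. We claim that each number lies in $\lesssim1$ of the intervals $J_w$.

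Suppose that $J_w$ meets $J_{w'}$ and $s_w\ge s_{w'}$. By (7), $|p_w-p_{w'}|\le2ds_w+h_{w'}$. Since $\sigma_{g+1}$ is $1$-Lipschitz,
$$4ds_w<20ds_{w'}+2ds_w+h_{w'},$$
so $s_w\lesssim s_{w'}$. Thus $\lesssim1$ different sides occur. If $s_{w'}=s_w$, then $p_{w'}\in B_w$. As $w$ is ordinary, $P\cap B_w$ lies within $s_w/(8D)$ of a line, so it is covered by $\lesssim1$ balls of radius $s_w/(4D)$. Lemma 4.6 now gives the claim.

Greedily choose disjoint intervals $I_w$, longest first. Their triples cover all the others. Index the chosen nodes from left to right by $1,\dots,m$. Then
$$\sum_{w\in G}s_w\lesssim\Big|\bigcup_{w\in G}I_w\Big|\le12\sum_{l=1}^mt_l. \tag{9}$$

*Step 3: A polygon.* Sort the points $p_l,q_l$ by their $i$th coordinate and join them into a path $\Pi$. Its edges alternate between the *pair edges* $p_lq_l$ and *links*. Let $e_l$ be the extent along axis $i$ of the link after pair $l$. Disjointness of the intervals gives
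$$e_l\ge\max\Big\{t_l+t_{l+1},\ \tfrac12\big(p_{l+1}^{(i)}-p_l^{(i)}\big)\Big\}.$$
By (7), this link has length at most $(2K+2)e_l$.

Put $K'=2K+3$, and charge each pair edge to an adjacent link. Every subpath with at least two edges then has length at most $K'$ times its extent along axis $i$. In particular, every subpath has length at most $K'$ times its chord. Since $\Pi\subset B_v$, its length $\ell_0$ is at most $\kappa_1s_v$ for a polynomial constant $\kappa_1$.

Let $y$ and $y'$ be the ends of $\Pi$. The component of $y'-y$ orthogonal to $u$ has norm at most $2M\beta_vs_v$. Summing (8) over the pair edges gives
$$\frac1{8d}\sum_lt_l\le\ell_0-|\langle y'-y,u\rangle|\le\ell_0-|y'-y|+2M\beta_vs_v. \tag{10}$$

*Step 4: Length minus chord.* The following estimate is a special case of the $(1+\delta)$ form of Jones's theorem [14] (see [3]). We prove it directly to control the dependence on $d$.

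Fix $\delta\in(0,1/8)$ and split $\Pi$ recursively into single edges. Consider a current subpath with at least two edges, with length $\ell$ and ends $a,b$. It contains a pair edge $p_lq_l$. Record the ball $B=B(p_l,\ell)$, which contains the subpath, and let $\beta=\beta_P(B)$. There are two cases.

*(a) Some vertex $c$ leaves length at least $\delta\ell$ on each side.* Split at $c$. Let $c'$ be the point of the segment $ab$ with the same $i$th coordinate as $c$. We claim that $|c-c'|\lesssim\beta\ell$. This is clear if $\beta>1/(4K')$. Otherwise, since $b^{(i)}-a^{(i)}\ge\ell/K'$, the unit direction of the line attaining $\beta$ has $i$th coordinate at least $1/(2K')$ in absolute value. Both $c$ and $c'$ are within $\beta\ell$ of that line, so $|c-c'|\le(4K'+2)\beta\ell$.

If $H$ is the distance from $c$ to the segment $ab$, then
$$|a-c|+|c-b|-|a-b|\le\frac{2H^2}{\min\{|a-c|,|c-b|\}}.$$
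This follows from Pythagoras' theorem when the nearest point is interior, and from the triangle inequality otherwise. The denominator is at least $\delta\ell/K'$. So the split increases the sum of the chords by $\lesssim\beta^2\ell/\delta$.

*(b) There is no such vertex.* Then one edge leaves less than $\delta\ell$ on each side. Split into this edge and the remainders. The sum of the chords increases by at most $4\delta\ell$, which is at most $8\delta$ times the length of the edge. Each edge is charged in this way at most once.

The increases add up to $\ell_0-|y'-y|$. Combining this with (9), (10) and $2\beta_v\le\delta+\beta_v^2/\delta$, we obtain
$$\sum_{w\in G}s_w\lesssim\delta s_v+\frac1\delta\Big(\beta_v^2s_v+\sum_{B\text{ recorded}}\beta_P(B)^2r_B\Big). \tag{11}$$

*Step 5: Summing over all slots.* Take a power of two $A\ge8D\kappa_1$. We claim that the recorded balls of all slots form an $(A,N)$-sparse family with $N\lesssim1/\delta$. By (6), a recorded ball $B(p,\ell)$ from a slot $(v,i)$ of generation $g$ satisfies
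$$\rho\le\ell,\qquad\sigma_{g+1}(p)\le\ell\le\kappa_1s_v\le\kappa_1\sigma_g(p).$$
Fix $s$ and a ball $U$ of radius $s/A$. Consider the recorded balls centered in $U$ with radius in $[s,2s)$.

- If two of them have centers $p,p'$ and generations $g<g'$, then $\sigma_{g+1}(p')\le4s$. Hence $s\le\kappa_1\sigma_{g'}(p')\le4\kappa_1(2\mu)^{g'-g-1}s$. So $\lesssim1$ generations occur.
- We have $\operatorname{dep}(p,Q_v)\ge s_v/(2D)>s/A$, so the center of $U$ is interior to $Q_v$. So at most $3dD$ slots occur in each generation.
- For one slot, Step 3 places all the corresponding subpaths in an arc of $\Pi$ of length $\lesssim s$. Along nested recorded subpaths the length shrinks by a factor $1-\delta$ or better at each split. So each edge lies in at most $1+1/\delta$ of them, and there are $\lesssim1/\delta$ of them.

This proves the claim. Now sum (11) over all slots, and use Step 1, (5) and Corollary 4.5:
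$$S\lesssim L+\delta S+L/\delta^2 .$$
The sum $S$ is finite. Taking $1/\delta$ to be a large enough polynomial constant gives $S\lesssim L$. ■

We record a consequence of Proposition 4.3. By induction and convexity, $\Lambda_v$ stays in $Q_v$, so the connectors of $w$ have length $\lesssim s_w$. This also holds in generation $0$, where $\operatorname{diam}P<20ds_w$. Shrinking a detour does not change its speed. Hence one polynomial constant $V$ bounds the speed, with respect to duration, of all connectors and all loops.

*Proposition 4.8 (Motion):* The rule PLACE has speed $\lesssim k\log2k$.

*Proof:* Two sets at Hausdorff distance $\Delta$ are joined by a motion of duration $\Delta$ in which finitely many clients move linearly with speed at most $1$. So it suffices to bound the servers' velocities in such a motion. When the clients collapse to a point, the servers converge to it, since they are always within $\lesssim\operatorname{diam}P$ of the clients. We may therefore work on a compact time interval with $\rho>0$. On it, only finitely many nodes are ever active.

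Each loop is a concatenation, in a fixed order, of paths that depend continuously on $P$ and have continuous durations. A detour can appear or disappear only as $f\to0$, and then its diameter and duration tend to $0$. So the servers move continuously. All quantities are semialgebraic in time, so it is enough to bound derivatives, written with a dot, outside finitely many instants.

By Lemma 4.2(i), $|\dot a_w|\lesssim1/s_w$. For the last term of the membership, note that it determines a value in $(0,1)$ only when $\sigma_{g-1}\le2\rho/\mu$ and $s_w\lesssim\rho$. Consequently
$$|\dot z|\lesssim1,\qquad|\dot f|+|\dot\lambda|\lesssim1/s_w .$$

Let $U_w=T_w/s_w\ge1$. Divide (4) by $s_v\ge2s_w$ and sum over $v$. The shares of each $w$ sum to $1$, so Lemma 4.6 shows that $\sum U_v$ exceeds $\frac12\sum U_w$ by $\lesssim k$. Thus $\sum_wU_w\lesssim k$.

Let $E_g$ be the sum of $\big|\frac d{dt}f(2s_w+\lambda T_w)\big|$ over all detours of nodes $w$ of generation $g$. The product rule and $\sum f\lambda\le1$ give
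$$E_g\le E_{g+1}+\kappa_2\sum_{w\text{ of generation }g}U_w$$
for a polynomial constant $\kappa_2$. So $E_g\lesssim k$ for all $g$. It follows that every $T_v$, the total $T$, the starting parameter of every detour, and every cut parameter change at rate $\lesssim k$.

Suppose that the construction of $\Lambda_v$ involves at most $j$ generations. We claim that for every semialgebraic function $\tau(t)\in[0,T_v]$,
$$\Big|\frac d{dt}\Lambda_v(\tau)\Big|\le V|\dot\tau|+jE, \tag{12}$$
where $E\lesssim k$ is independent of $j$. On the bare loop this is immediate, since only the durations of earlier detours shift the parameter.

On a detour of $w$ that starts at $\tau_0$, the point is $z+f\,(Y(\theta)-z)$, where $Y$ is the unshrunk detour and $\theta=(\tau-\tau_0)/f$. Here
$$f|\dot\theta|\le|\dot\tau|+|\dot\tau_0|+|\dot f|\,\theta .$$
The last two terms are $\lesssim k$, since $\theta\le2s_w+T_w$. Also $|\dot z|+|\dot f|\,|Y-z|\lesssim1$.

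On the piece, $Y(\theta)=\Lambda_w(\xi+\theta-s_w)$ for a cut parameter $\xi$, and we apply (12) to $w$. On a connector, $Y(\theta)$ is a convex combination of $z$ and $\Lambda_w(\xi)$ for a cut parameter $\xi$, and it has speed at most $V$ in $\theta$. We apply (12) to $\Lambda_w(\xi)$. In both cases $f\,|\frac d{dt}Y(\theta)|$ exceeds $V|\dot\tau|+(j-1)E$ by $\lesssim k$, with a constant independent of $E$. Choosing $E$ large enough proves (12) by induction.

The same step applies to $\Lambda$. Take $\tau=(l-1)T/k$, and recall that there are $O(\log2k)$ generations. ■

We can now prove the main result.

*Theorem 4.9:* For all $k,d\ge1$, the memoryless rule $F=$ PLACE satisfies
$$rb(P,F(P))\le ch(P,F(P))\lesssim\mathrm{OPT}_k(P)$$
for every finite nonempty $P\subset\mathbb R^d$, and it has speed $\lesssim k\log2k$. For fixed $d$, it can be evaluated in time polynomial in $|P|$ and $k$, using real arithmetic and rounding.

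*Proof:* Sum (4) over the generations. Each node has at most $3dD$ detours and its shares sum to $1$, so $T\lesssim S\lesssim k\rho$. Consecutive servers are therefore within $VT/k\lesssim\rho$ of each other, and every point of $\Lambda$ is within $VT/k$ of a server.

If $a_w\ge1/2$, then the image of $\Lambda_w$ lies in that of $\Lambda$. This is clear in generation $0$. In later generations, a piece with $\lambda>0$ has $\omega>1/2$. So it is inserted with $f=1$ into a node with $a_v>1/2$, and induction applies.

For a client $p$, let $g$ be the first generation with $\sigma_g(p)<2\rho/\mu$. Lemma 4.2(iv) gives a node $v$ with $m_v(p)=1$ and $\operatorname{diam}Q_v<\rho/\mu$. Its loop lies in $Q_v$ and in $\Lambda$. Hence $ch(P,F(P))\lesssim\rho\lesssim\mathrm{OPT}_k(P)$. The speed bound is Proposition 4.8.

The radius $r_2$ is half of a coordinate difference of two clients. Each candidate is tested by a linear program with a $0/1$ matrix and at most $|P|^d$ variables. Each client has positive membership in at most $3D$ nodes per generation. The remaining steps evaluate explicit formulas on these nodes. ■

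To tether the chain to a fixed power source $o$, add $o$ to $P$ and use it in place of the center of the bounding box. The proofs are unchanged, and $c_1=o$.

*Corollary 4.10 (Continuous Tours):* For all $n,d\ge1$ there is a map from $(\mathbb R^d)^n$ to closed curves $[0,1]\to\mathbb R^d$ with the following properties. It is continuous for the uniform norm. Each curve passes through all $n$ points, and its length is at most a polynomial constant times that of a shortest tour.

*Proof:* Take $k=n$. Spacing $n$ servers along a shortest tour shows that $L$ is at most a polynomial constant times its length.

At the start of each bare loop, add one spike for each client $p$, in the order of the labels. With $\psi=\varphi(\min\{m_v(p),\,2-\mu s_v/\rho\})$, the spike goes the fraction $\psi$ of the way from $x_v$ to $p$ and back, in duration $\psi s_v$. By Lemma 4.2(ii) and (iii), each client has $\lesssim1$ spikes with $\psi>0$. Each has duration $\lesssim\rho$, so we still have $T\lesssim L$.

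The node found for $p$ in the proof of Theorem 4.9 has $\psi=1$, so $\Lambda$ passes through $p$. Return the curve $t\mapsto\Lambda(tT)$, or the constant curve if all the points coincide. Continuity follows as in Proposition 4.8. ■

## V. The Role of the Dimension

The lower bounds in this section allow a rule to use the clients' labels, and they place no bound on its speed.

*Theorem 5.1:* Let $n\ge2(k+d)$. Every continuous map $F:(\mathbb R^d)^n\to(\mathbb R^d)^k$ has ratio at least
$$\frac{k+1}{8\lfloor k/d\rfloor+2}.$$
This exceeds $d/10$ for $k\ge d$. For $k<d$ it equals $(k+1)/2$, which a continuous memoryless rule attains.

*Proof:* The bound is trivial for $d=1$, so let $d\ge2$. Put $N=\lfloor k/d\rfloor+1$ and $z_a=(4a,0,\dots,0)$ for $a=1,\dots,N$. Given unit vectors $x_1,\dots,x_N$, place clients at
$$z_a\pm\frac{x_a^{(j)}}{\|x_a\|_\infty}\,x_a,\qquad a\le N,\ j\le d.$$
Place any remaining clients on the first one. Replacing $x_a$ by $-x_a$ moves no labeled client.

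The clients of group $a$ lie on the segment between $z_a-x_a$ and $z_a+x_a$, and include both of its ends. A path of length at most $8N-6$ traverses all the segments. Therefore $\mathrm{OPT}_k\le(8N-6)/(k+1)$.

Let $c_1,\dots,c_k$ be the output of $F$, and define $y_a\in\mathbb R^k$ by
$$y_a^{(l)}=(2-|c_l-z_a|)_+\,\langle c_l-z_a,x_a\rangle .$$
These vectors have disjoint supports. Each $y_a$ is odd in $x_a$ and even in the other variables.

Let $W$ be a $(d-1)\times k$ Vandermonde matrix with distinct nodes. The product form of the Borsuk–Ulam theorem [8] says that a continuous map $(S^{d-1})^N\to(\mathbb R^{d-1})^N$ with these symmetries has a zero. Indeed, it is a section of a bundle over $(\mathbb{RP}^{d-1})^N$ whose top Stiefel–Whitney class is $\prod_at_a^{d-1}\ne0$, where the $t_a$ generate the mod 2 cohomology. So at some point $Wy_a=0$ for all $a$.

Each $y_a$ is then either zero or has at least $d$ nonzero entries. Since $Nd>k$, some $y_a$ is zero. Every server is thus at distance at least $2$ from $z_a$, or on the hyperplane through $z_a$ orthogonal to $x_a$. No server is closer than $1$ to the client $z_a+x_a$, which proves the bound.

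For the matching rule, put all servers at the center of the smallest ball enclosing $P$. This center is continuous in $P$. The midpoint of a longest path in the optimal servers' tree is within $\frac{k-1}2\mathrm{OPT}_k$ of every optimal server. So the ball has radius at most $\frac{k+1}2\mathrm{OPT}_k$. ■

The next proof follows the Hobby–Rice argument [12].

*Proposition 5.2:* For $n\ge2d$, every continuous selection of tours as in Corollary 4.10 has ratio at least $(d-1)/4$.

*Proof:* Let $d\ge2$. Use one group of the clients above, centered at the origin, with direction $x$. Its shortest tour has length $4$. If $G_x$ is the selected curve, then $y_x(t)=\langle G_x(t),x\rangle$ is odd in $x$ and takes the values $\pm1$.

Let $\chi(y)=\operatorname{sign}(y)(|y|-\frac12)_+$. By the Borsuk–Ulam theorem, there is an $x$ for which the nonzero function $\chi\circ y_x$ is orthogonal to $1,t,\dots,t^{d-2}$. It therefore changes sign at least $d-1$ times, and each change costs length at least $1$. ■

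For comparison, a simple chasing argument in the spirit of [18] shows that memory removes this obstruction.

*Proposition 5.3:* Suppose that the clients move with speed at most $1$ and never all coincide. An online controller with memory, free to choose its initial placement, achieves ratio $O(1)$ and speed $O(k)$, with constants independent of $d$.

*Proof:* Let $R_m=\mathrm{OPT}_k(P(t_m))$, with $t_0=0$ and $t_{m+1}=t_m+R_m/2$. Since $\mathrm{OPT}_k$ is $1$-Lipschitz and positive, these times do not accumulate and consecutive $R_m$ are comparable. At time $t_m$, double an optimal tree to get a closed curve $G_m$ based at client $1$. It has length at most $2kR_m$ and passes within $R_m$ of every client.

During $[t_0,t_1]$, space the servers evenly on $G_0$. During $[t_m,t_{m+1}]$, concatenate $G_{m-1}$, the segment between the two base points, and $G_m$. Keep the servers evenly spaced on a subarc, initially $G_{m-1}$. First advance its front end to the end of $G_m$, and then advance its rear end to the start of $G_m$. The subarc has length $O(kR_m)$ and always contains $G_{m-1}$ or $G_m$. So the cost is $O(R_m)$ and the speed is $O(k)$. ■

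## VI. Conclusion

In fixed dimension, a connected or tethered team can stay within a constant factor of optimal, at a speed independent of the number of clients, using only the clients' present positions. For many clients, the best ratio of a continuous memoryless rule is exactly $(k+1)/2$ when $k<d$. It lies between $d/10$ and a polynomial in $d$ when $k\ge d$.

The controller is centralized, its constants are large, and we have not tested it experimentally. We have not determined the exact exponent of $d$, and we do not claim that the speed bound is optimal. We also do not know whether the tours of Corollary 4.10 can be chosen with a Lipschitz constant independent of $n$.
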